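# Composition of Transversal Passivity: Product Splittings and Lightlike Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supplies of two transversally passive systems are known to cancel in feedback when the channels commute with the projections onto the target manifolds. This paper asks which targets make them cancel. We classify such smooth targets locally under either of two hypotheses. The first is that the channels respect the translation symmetries of the output targets, which is automatic when there are none. The output targets must then be orthogonal products along blocks of the channel. If, in addition, no symmetry direction lies in a channel kernel, the factors that can carry supply are exactly the lightlike submanifolds of a quadratic form built from the channel. The second hypothesis is nondegeneracy of the supply, under which orthogonal intersections replace products. It follows that exact compatibility is not necessary: every channel of rank at least three with two distinct nonzero singular values admits curved targets whose supplies cancel identically despite a first-order compatibility defect. In a formation control model, some edge target gives cancellation precisely when the centered formation is a Laplacian eigenvector.

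## 1. Introduction

We study feedback loops whose ports are to be steered to manifolds. Yue and Zelazo [1] introduced transversal passivity for this purpose. It replaces the supply $\langle u,y\rangle$ by the inner product of the normal displacements of $u$ and $y$ from their targets. Classical supplies cancel across a power-conserving interconnection [3], whereas transverse supplies generally leave a residual.

The residual vanishes if the channels are *exactly compatible*, meaning that they commute with the nearest-point projections [1]. This condition fails in the federated learning example of [1] and in the formation problem of [2], where convergence is recovered from properties of the particular dynamics. These works leave open which manifolds give cancellation for all dynamics, and whether exact compatibility is the only way to obtain it.

Several earlier results bear on this question. Passivity relative to submanifolds was treated at the signal level in [4]. Converse passivity theorems [5], [6] show that quadratic supply conditions are necessary for robust stability, using separation arguments of the kind in [7]. We borrow that argument in Section 3.2. Our splitting lemma starts from the equation $\nabla\psi=K\nabla\phi$ with constant $K$, solved by Jodeit and Olver [8], and its conclusion resembles Moore's lemma on product immersions [9]. The rulings that we encounter are the classical characteristics of an eikonal equation, familiar from constant-angle hypersurfaces [10].

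Two obstacles arise. Cancellation is a single scalar identity involving four unknown manifolds, so it does not directly constrain either channel. Moreover, the linear map that turns out to transport the errors need not be the physical channel.

Our results are the following.

(i) When the channels respect the translation symmetries of the output targets, cancellation is equivalent to a product splitting in which the channel rescales the distance to each factor by a constant. If no symmetry direction lies in a channel kernel, we identify the admissible factors as lightlike submanifolds.

(ii) Under the same hypotheses, output targets without line segments force compatibility on all factors that carry supply. Ruled targets need not, and we determine the channels that admit non-cylindrical examples.

(iii) For arbitrary symmetries and a nondegenerate supply, we give a corresponding classification by orthogonal intersections.

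Section 2 fixes the setting, and Section 3 relates cancellation to port convergence. Sections 4 and 5 contain the two classifications. Section 6 treats formations, and Section 7 states what remains open.

*Notation.* Manifolds are $C^\infty$ and embedded, with tangent and normal spaces $T_pM$ and $N_pM$. The orthogonal projection onto a subspace $S$ is $\mathrm P_S$. We write $\Gamma^+$ for the pseudoinverse and $\Lambda^{-\top}$ for the inverse of the adjoint.

## 2. Preliminaries

### 2.1 Error Maps and Axes

All statements are local. Manifolds are germs at the origin, and identities are asserted on a sufficiently small neighborhood of it.

For a manifold $M\ni0$, let $d_M$ be the distance to $M$, $r_M$ the nearest-point projection, and $e_M=\mathrm{id}-r_M$ the error map. We use the standard facts (see [1, Section 2.2])

$$
\nabla\tfrac12d_M^2=e_M,\qquad \|e_M\|=d_M,\qquad \mathrm d_pe_M=\mathrm P_{N_pM},\qquad e_M(p+n)=n,
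$$

for $p\in M$ and small $n\in N_pM$.

The span of the values of $e_M$ stabilizes as the neighborhood shrinks. We call it the *normal span* $S_M$, and we call $L_M:=S_M^\perp$ the *axis*. Since $d_M$ is constant along $L_M$, we have $M=L_M\times(M\cap S_M)$. The manifold is *non-cylindrical* if $L_M=\{0\}$.

### 2.2 The Interconnection

A system is *output-strictly transversally passive* [1] if it has a $C^1$ storage $V\ge0$ with

$$
\dot V\le\langle e_{\mathcal M_u}(u),e_{\mathcal M_y}(y)\rangle-\varepsilon\|e_{\mathcal M_y}(y)\|^2,\qquad\varepsilon>0,
$$

whenever its ports lie in fixed tubular neighborhoods of the targets. Two systems are connected by

$$
u_2=\Gamma y_1,\qquad u_1=-\Gamma^\top y_2,\qquad\Gamma\in\mathbb R^{m_2\times m_1}.
$$

Fix outputs at which all four ports are on target, and translate the ports so that these values are zero. Write $y=y_1$, $z=y_2$, and

$$
A=\mathcal M_{y_1},\qquad B=\mathcal M_{u_2},\qquad C=\mathcal M_{y_2},\qquad D=-\mathcal M_{u_1}.
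$$

The two supplies are

$$
s_1(y,z)=-\langle e_A(y),e_D(\Gamma^\top z)\rangle,\qquad s_2(y,z)=\langle e_B(\Gamma y),e_C(z)\rangle .
$$

The *compatibility defects* are $e_B(\Gamma y)-\Gamma e_A(y)$ and $e_D(\Gamma^\top z)-\Gamma^\top e_C(z)$. Exact compatibility means that both vanish.

## 3. Composition and Port Convergence

**Definition 1 (Composition).** The targets *compose with weight* $c>0$ if

$$
\Gamma A\subseteq B,\qquad\Gamma^\top C\subseteq D,\qquad s_1+cs_2\le0 .
$$

The inequality makes $V_1+cV_2$ nonincreasing, and the inclusions turn output convergence into input convergence. Exactly compatible targets compose with weight one.

### 3.1 The Virtual Channel

We first show that the inequality can hold only as an identity.

**Proposition 1 (Virtual channel).** *Let $\alpha_1,\alpha_2\ge0$ and suppose that $\alpha_1s_1+\alpha_2s_2\le0$. Then there is a linear map $\Theta:S_A\to S_C$ such that*

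$$
\alpha_2\mathrm P_{S_C}e_B(\Gamma y)=\Theta e_A(y),\qquad\alpha_1\mathrm P_{S_A}e_D(\Gamma^\top z)=\Theta^\top e_C(z).\tag{1}
$$

*In particular, $\alpha_1s_1+\alpha_2s_2\equiv0$.*

*Proof.* Denote the left sides of (1) by $f(y)$ and $g(z)$. The hypothesis reads

$$
s(y,z):=\langle f(y),e_C(z)\rangle-\langle e_A(y),g(z)\rangle\le0 .
$$

The map $e_C$ attains both signs of every small normal vector. Hence a vector $v\in S_C$ with $\langle v,e_C(z)\rangle\le0$ for all $z$ is zero.

Taking $y=p\in A$ gives $f(p)=0$, so $p$ maximizes $s(\cdot,z)$. Differentiating along $n\in N_pA$ yields

$$
\langle\mathrm d_pf[n],e_C(z)\rangle=\langle n,g(z)\rangle .
$$

Choose a basis of $S_A$ consisting of normals $n_i\in N_{p_i}A$, and set $\Theta n_i=\mathrm d_{p_i}f[n_i]$. Then $g=\Theta^\top e_C$, so $s=\langle f(y)-\Theta e_A(y),e_C(z)\rangle$. The same sign argument gives $f=\Theta e_A$. ∎

### 3.2 Necessity for Port Convergence

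The next statement shows that Definition 1 is the relevant condition for convergence.

**Proposition 2 (Port convergence for all dynamics).** *Suppose that neither $s_1$ nor $s_2$ is the zero germ. The following are equivalent.*

*(i) The targets compose with some weight.*

*(ii) There is a neighborhood $U$ of $(0,0)$ with the following property. For every well-posed interconnection of output-strictly transversally passive systems, all four port errors tend to zero along every solution confined to a compact set of states with outputs in $U$.*

*Proof.* Under (i), for small $U$,

$$
\tfrac{\mathrm d}{\mathrm dt}(V_1+cV_2)\le-\varepsilon_1d_A(y)^2-c\varepsilon_2d_C(z)^2 .
$$

The right side is integrable and, by confinement, uniformly continuous in time. By Barbalat's lemma it tends to zero. The inclusions give $d_B(\Gamma y)\le\|\Gamma\|d_A(y)$ and $d_D(\Gamma^\top z)\le\|\Gamma\|d_C(z)$, which proves (ii).

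Assume (ii), and shrink $U$ to a small convex set. Systems with constant outputs in $A$ and $C$ are output-strictly transversally passive with zero storage. This forces the two inclusions.

Suppose that the convex hull of $(s_1,s_2)(U)$ meets the open positive quadrant. By dwelling at finitely many points, we obtain a smooth $1$-periodic curve $(\bar y_1,\bar y_2)$ in $U$ along which both supplies $\bar s_i(t)$ have positive mean. For small $\mu>0$, define $\bar w_i>0$ by

$$
\bar w_i(t)^2=2\int_0^\infty e^{-2\mu\tau}\bar s_i(t-\tau)\,\mathrm d\tau .
$$

This is possible because $\mu$ times the right side tends uniformly to the mean of $\bar s_i$ as $\mu\to0$. Put $n_i=e_{\mathcal M_{y_i}}(\bar y_i)/\bar w_i$ and consider

$$
\dot\theta_i=1,\qquad\dot w_i=-\mu w_i+\langle e_{\mathcal M_{u_i}}(u_i),n_i(\theta_i)\rangle,\qquad y_i=r_{\mathcal M_{y_i}}(\bar y_i(\theta_i))+w_in_i(\theta_i).
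$$

Here $\theta_i\in\mathbb R/\mathbb Z$ is the phase of a planar rotation, and $|w_i|<2\bar w_i(\theta_i)$.

The output error is $w_in_i$. Thus $V_i=w_i^2/2$ certifies output strictness with $\varepsilon_i=\mu/\max\|n_i\|^2$. The loop has no feedthrough, and it has the periodic solution $\theta_i=t$, $w_i=\bar w_i(t)$. Its output errors do not tend to zero, contradicting (ii).

The convex hull therefore misses the quadrant. Separation gives $\alpha_1,\alpha_2\ge0$, not both zero, with $\alpha_1s_1+\alpha_2s_2\le0$. This sum vanishes by Proposition 1, so both coefficients are positive. ∎

## 4. Classification under Aligned Axes

**Assumption 1 (Aligned axes).** $\Gamma L_A\subseteq L_C$ and $\Gamma^\top L_C\subseteq L_A$.

The assumption holds for every $\Gamma$ when the output targets are non-cylindrical. It also holds when the axes lie in the channel kernels, as in Section 6. It implies $\Gamma S_A\subseteq S_C$ and $\Gamma^\top S_C\subseteq S_A$. We call

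$$
\mathcal I_A:=L_A\cap\ker\Gamma,\qquad\mathcal I_C:=L_C\cap\ker\Gamma^\top
$$

the spaces of *idle directions*.

### 4.1 Product Structure

**Lemma 1 (Splitting).** *Let $\psi\ge0$ be smooth and vanish on $M$. Suppose that $\mathrm P_{S_M}\nabla\psi=Ke_M$ for a linear map $K:S_M\to S_M$. Then $K$ is symmetric and positive semidefinite. If $E_j$ are its eigenspaces and $\lambda_j$ its eigenvalues, there are submanifolds $M_j\subseteq E_j$ with*

$$
M=L_M\times\prod_jM_j,\qquad\psi(y)=\tfrac12\sum_j\lambda_j\,d_{M_j}(\mathrm P_{E_j}y)^2 .
$$

*Proof.* The $S_M$-component of $\nabla\psi$ is invariant along $L_M$, and $\psi$ vanishes on $L_M\subseteq M$. Hence $\psi$ is invariant along $L_M$, and we may assume $L_M=\{0\}$.

Let $H(y)=\mathrm d_ye_M$, which is symmetric. Then $\nabla^2\psi=KH$. At $p\in M$, the matrix $K\mathrm P_{N_pM}$ is symmetric, positive semidefinite, and zero on $T_pM$. So $K$ restricts to a symmetric positive semidefinite operator on $N_pM$. The normal spaces span $S_M$, so $K$ is diagonalizable with nonnegative eigenvalues.

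Let $\Pi_j$ be its spectral projections, not yet known to be orthogonal. Symmetry of $KH$ gives $KH=HK^\top$. Each $\Pi_j$ is a polynomial in $K$, so

$$
\Pi_jH=H\Pi_j^\top .
$$

Since $\ker\Pi_j^\top=E_j^\perp$, the map $\Pi_je_M$ depends only on $y_j:=\mathrm P_{E_j}y$.

The map $y\mapsto(y_j)_j$ is a linear isomorphism onto $\prod_jE_j$. In these coordinates $M=\bigcap_j\{\Pi_je_M=0\}$ is a Cartesian product. Moreover, $N_pM\cap E_j=\operatorname{ran}\Pi_jH(p)$ depends only on $p_j$.

Given $p,p'\in M$ and $i\ne j$, choose $p''\in M$ with $p''_i=p_i$ and $p''_j=p'_j$. Then $N_pM\cap E_i$ and $N_{p'}M\cap E_j$ belong to different eigenvalues of the symmetric operator $K|_{N_{p''}M}$, so they are orthogonal. As $p$ and $p'$ vary, they span $E_i$ and $E_j$. Therefore $E_i\perp E_j$, and $K$ is symmetric.

The ranks of $\Pi_j|_{T_pM}$ are lower semicontinuous in $p$ and sum to $\dim M$, so they are locally constant. Thus $M_j=\Pi_jM$ is a submanifold and $M=\prod_jM_j$. Finally, integrate $\nabla\psi=\sum_j\lambda_je_{M_j}(y_j)$. ∎

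**Definition 2 (Splitting of the interconnection).** A *splitting* with distinct *gains* $\lambda_1,\dots,\lambda_q>0$, where $q\ge0$, consists of orthogonal decompositions

$$
S_A=\bigoplus_{j=0}^qE_j,\qquad S_C=\bigoplus_{j=0}^qF_j,\qquad A=L_A\times\prod_{j=0}^qA_j,\qquad C=L_C\times\prod_{j=0}^qC_j,
$$

with $A_j\subseteq E_j$ and $C_j\subseteq F_j$. We require that $\Gamma E_0\subseteq F_0$ and that, for $j\ge1$, $\Gamma$ restricts to an isomorphism $\Gamma_j:E_j\to F_j$ of nonzero spaces.

In any splitting, the normals of $A_j$ span $E_j$ and those of $C_j$ span $F_j$. We write $y_j$ and $z_j$ for the components of $y$ and $z$.

**Theorem 1 (Product classification).** *Under Assumption 1, the targets compose with weight $c$ if and only if there is a splitting such that*

$$
\begin{aligned}
d_B(\Gamma y)^2&=\sum_{j\ge1}\lambda_j\,d_{A_j}(y_j)^2,&e_B(\Gamma y)&\perp F_0,\\
d_D(\Gamma^\top z)^2&=c\sum_{j\ge1}\lambda_j\,d_{C_j}(z_j)^2,&e_D(\Gamma^\top z)&\perp E_0 .
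\end{aligned}\tag{2}
$$

*In that case*

$$
\begin{aligned}
e_B(\Gamma y)&=\sum_{j\ge1}\lambda_j\Gamma_j^{-\top}e_{A_j}(y_j)+\nu(y),&\nu(y)&\in\mathcal I_C,\\
e_D(\Gamma^\top z)&=c\sum_{j\ge1}\lambda_j\Gamma_j^{-1}e_{C_j}(z_j)+\nu'(z),&\nu'(z)&\in\mathcal I_A .
\end{aligned}\tag{3}
$$

*Proof.* Assume (2). The inclusions are immediate. Taking gradients gives $\Gamma^\top e_B(\Gamma y)=\sum_{j\ge1}\lambda_je_{A_j}(y_j)$. Since $\Gamma$ is block diagonal and the $F_0$-component of $e_B(\Gamma y)$ is zero, this is the first line of (3). The second line follows in the same way. Therefore

$$
cs_2=c\sum_{j\ge1}\lambda_j\langle e_{A_j}(y_j),\Gamma_j^{-1}e_{C_j}(z_j)\rangle=-s_1 .\tag{4}
$$

Conversely, suppose that the targets compose. Let $\Theta$ be given by Proposition 1 with $(\alpha_1,\alpha_2)=(1/c,1)$, and let $G:S_A\to S_C$ be the restriction of $\Gamma$. The functions $\psi(y)=\frac12d_B(\Gamma y)^2$ and $\psi'(z)=\frac12d_D(\Gamma^\top z)^2$ vanish on $A$ and $C$, respectively. By (1),

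$$
\mathrm P_{S_A}\nabla\psi=Ke_A,\qquad\mathrm P_{S_C}\nabla\psi'=cK'e_C,\qquad K:=G^\top\Theta,\quad K':=G\Theta^\top .
$$

Lemma 1 shows that $K$ and $K'$ are symmetric and positive semidefinite. It also splits $A$, $C$, $\psi$, and $\psi'$ along their eigenspaces.

It remains to match the two decompositions. This step is the simultaneous singular value argument of [11]. Symmetry gives

$$
GK=G\Theta^\top G=K'G,\qquad\Theta K=\Theta G^\top\Theta=K'\Theta .
$$

Thus $G$ and $\Theta$ map $\ker(K-\lambda)$ into $\ker(K'-\lambda)$, and their adjoints map in the opposite direction. On these spaces $G^\top\Theta=\lambda I$ and $\Theta G^\top=\lambda I$. Hence $K$ and $K'$ have the same positive eigenvalues, and the corresponding blocks of $G$ are invertible. Taking $E_0=\ker K$ and $F_0=\ker K'$ gives a splitting and the distance identities in (2).

For $y\in E_0$ we have $\psi(y)=0$, so $\Theta e_{A_0}(y)=0$ by (1). These errors span $E_0$. The block of $\Theta$ from $E_0$ to $F_0$ is therefore zero, and (1) gives the orthogonality conditions in (2). ∎

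By (4), the factors with $j\ge1$ carry the supply, while $A_0$ and $C_0$ do not enter it.

### 4.2 Lightlike Factors

We now determine which manifolds can occur as factors.

**Definition 3 (Lightlike target).** Let $\Lambda:E\to F$ be invertible, let $\lambda>0$, and put

$$
J=I-\lambda(\Lambda^\top\Lambda)^{-1}.
$$

A manifold $M\subseteq E$ is *$(\Lambda,\lambda)$-lightlike* if $\langle n,Jn\rangle=0$ for all its normal vectors. Equivalently, $\lambda\|\Lambda^{-\top}n\|^2=\|n\|^2$.

If $\Lambda^\top\Lambda=\lambda I$, every manifold is lightlike. If $J$ has Lorentzian signature, the lightlike hypersurfaces are the null hypersurfaces of the metric $J^{-1}$.

**Lemma 2 (Rulings and error transport).** *Let $M$ be $(\Lambda,\lambda)$-lightlike.*

*(i) For $p\in M$, small $n\in N_pM$, and $|t|\le1$, the point $p+tJn$ lies in $M$, and $n$ is normal there.*

*(ii) We have $e_{\Lambda M}(\Lambda y)=\lambda\Lambda^{-\top}e_M(y)$ and $d_{\Lambda M}(\Lambda y)^2=\lambda\,d_M(y)^2$.*

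*Proof.* (i) The normal bundle $NM$ is a Lagrangian submanifold of $E\times E$ on which $h(p,n)=\frac12\langle n,Jn\rangle$ vanishes. The Hamiltonian field $(Jn,0)$ is therefore symplectically orthogonal to $NM$, and hence tangent to it. The field vanishes at $(0,0)$, so near that point its flow on $NM$ exists for $|t|\le1$.

(ii) Write $y=p+n$ with $n=e_M(y)$. Then

$$
\Lambda y=\Lambda(p+Jn)+\lambda\Lambda^{-\top}n .
$$

By (i), the first term lies on $\Lambda M$ and the second is normal to $\Lambda M$ there. This identifies the error, whose squared norm is $\lambda\|n\|^2$. ∎

**Theorem 2 (Admissible factors).** *Suppose that Assumption 1 holds and $\mathcal I_A=\mathcal I_C=\{0\}$. Fix a splitting and a weight $c$. Input targets satisfying (2) exist if and only if, for every $j\ge1$,*

$$
A_j\text{ is }(\Gamma_j,\lambda_j)\text{-lightlike}\qquad\text{and}\qquad C_j\text{ is }(\Gamma_j^\top,c\lambda_j)\text{-lightlike}.
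$$

*One may then take*

$$
B=L_C\times F_0\times\prod_{j\ge1}\Gamma_jA_j,\qquad D=L_A\times E_0\times\prod_{j\ge1}\Gamma_j^\top C_j .\tag{5}
$$

*Proof.* If (2) holds, then $\nu=0$ in (3). Comparing norms for $y\in E_j$ gives

$$
\lambda_j^2\|\Gamma_j^{-\top}e_{A_j}(y)\|^2=\lambda_j\|e_{A_j}(y)\|^2,
$$

so $A_j$ is lightlike. The same argument applies to $C_j$. Conversely, Lemma 2(ii) shows that (5) satisfies (2). ∎

Lemma 2 explains how the supplies can cancel without compatibility. On a lightlike factor the forward defect is

$$
e_{\Gamma_jA_j}(\Gamma_jy_j)-\Gamma_je_{A_j}(y_j)=-\Gamma_jJ_je_{A_j}(y_j),\qquad J_j=I-\lambda_j(\Gamma_j^\top\Gamma_j)^{-1}.\tag{6}
$$

The channel moves the nearest point along a ruling, on which the relevant normal vector stays constant.

### 4.3 When Compatibility Is Necessary

Call a block *conformal* if $\Gamma_j^\top\Gamma_j$ is a multiple of the identity.

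**Corollary 1 (Rigidity without segments).** *Suppose that Assumption 1 holds, there are no idle directions, and $A\cap S_A$ contains no line segment. If the targets compose and $s_2\not\equiv0$, then $c=1$, $\Gamma_j^\top\Gamma_j=\lambda_jI$ for all $j\ge1$, and*

$$
e_B(\Gamma y)=\Gamma\bigl(e_A(y)-e_{A_0}(y_0)\bigr),\qquad e_D(\Gamma^\top z)=\Gamma^\top\bigl(e_C(z)-e_{C_0}(z_0)\bigr).
$$

*If also $A=\Gamma^{-1}(B)$, the interconnection is exactly compatible.*

*Proof.* By Theorem 2 and Lemma 2(i), $J_j$ annihilates every normal of $A_j$. These normals span $E_j$, so $J_j=0$. The form associated with $C_j$ is then $(1-c)I$. Since $s_2\not\equiv0$, we have $q\ge1$, and $C_1$ has a nonzero normal. Hence $c=1$, and the formulas follow from (3).

By (2), $E_0\subseteq\Gamma^{-1}(B)$ near the origin. If $A=\Gamma^{-1}(B)$, then $A_0$ has no nonzero normal, so $E_0=\{0\}$ and $\Gamma^\top F_0=\{0\}$. Both correction terms vanish. ∎

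The segment hypothesis covers points, submanifolds of spheres, and compact real-analytic submanifolds. For ruled targets the conclusion can fail.

**Corollary 2 (The rank threshold).** *A channel $\Gamma$ admits composing targets with non-cylindrical $A$ and $C$ and a nonconformal block $\Gamma_j$, $j\ge1$, if and only if $\operatorname{rank}\Gamma\ge3$ and $\Gamma$ has two distinct nonzero singular values. For such targets, the differential of the forward defect does not vanish identically along $A$.*

*Proof.* For sufficiency, take $q=c=1$ and

$$
E_1=\operatorname{ran}\Gamma^\top,\quad F_1=\operatorname{ran}\Gamma,\quad E_0=\ker\Gamma,\quad F_0=\ker\Gamma^\top,\quad A_0=\{0\},\quad C_0=\{0\}.
$$

Choose $\lambda_1$ strictly between the extreme eigenvalues of $\Gamma_1^\top\Gamma_1$ and outside its spectrum. Then $J_1$ is invertible and indefinite.

Let $A_1$ be the germ of the cone $\langle y,J_1^{-1}y\rangle=0$ at a nonzero point, translated to the origin. Its normals $J_1^{-1}y$ are null for $J_1$. They span $E_1$, since otherwise the cone would contain a piece of a hyperplane, which is impossible for a nondegenerate form in dimension at least three. Construct $C_1$ likewise from $\Gamma_1^\top$, and apply Theorems 1 and 2.

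For necessity, a nonconformal block has two distinct singular values and $J_j\ne0$. Suppose that it has dimension two. Then $A_j$ is not a point, since that would force $J_j=0$. So it is a curve whose normal lies in one of at most two null lines. The normal line is therefore constant and cannot span $E_j$, a contradiction.

The last assertion follows from (3) and (6), because $J_j$ cannot annihilate a spanning set of normals. ∎

**Example 1 (Composition without compatibility).** Let $\Gamma=\operatorname{diag}(2,2,1)$. Write $y=(\rho\omega,h)$ with $\omega\in\mathbb S^1$, and put $t=\rho-h$. Use primes for the coordinates of $z$. Take $A=C=\{\rho=h>0\}$ and $B=D=\Gamma A$. Near the cone,

$$
e_A(y)=\tfrac t2(\omega,-1),\qquad e_B(\Gamma y)=\tfrac{2t}5(\omega,-2),
$$

and therefore

$$
s_2=\tfrac{tt'}5\bigl(\langle\omega,\omega'\rangle+2\bigr)=-s_1 .
$$

The forward defect is $-\frac{3t}{10}(2\omega,1)$, which is of first order at every point of $A$.

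**Example 2 (A complete target).** The apex in Example 1 is avoidable. Sacksteder's hypersurface [12],

$$
x_4=x_1\cos x_3+x_2\sin x_3,
$$

is an entire analytic graph. Its normals $(\cos x_3,\ \sin x_3,\ x_2\cos x_3-x_1\sin x_3,\ -1)$ span $\mathbb R^4$. For $\Gamma=\operatorname{diag}(35,35,7,5)$ and $\lambda=49$ we get $J=\frac{24}{25}\operatorname{diag}(1,1,0,-1)$, so the graph is lightlike. With $A=C$ equal to this graph and $B=D=\Gamma A$, the residual vanishes on a neighborhood of all of $A\times C$.

### 4.4 Idle Directions

The hypothesis on idle directions in Theorem 2 cannot be dropped. With enough of them, the shape of the targets is unrestricted.

**Proposition 3 (Flexibility).** *Suppose that Assumption 1 holds, $\Gamma$ maps $S_A\ne\{0\}$ bijectively onto $S_C$, $\dim\mathcal I_C\ge\operatorname{codim}A$, and $\dim\mathcal I_A\ge\operatorname{codim}C$. Then, for every small $\lambda>0$, there are input targets with*

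$$
d_B(\Gamma y)^2=\lambda d_A(y)^2,\qquad d_D(\Gamma^\top z)^2=\lambda d_C(z)^2 .
$$

*These targets compose with weight one.*

*Proof.* Let $G=\Gamma|_{S_A}$, and take $\lambda$ so small that $J=I-\lambda(G^\top G)^{-1}\succ0$. Fix $\mathcal I\subseteq\mathcal I_C$ of dimension $\operatorname{codim}A$. Gram–Schmidt gives isomorphisms $R_p:N_pA\to\mathcal I$, smooth in $p$, with $\|R_pn\|^2=\lambda\langle n,Jn\rangle$. For $y\in S_A$ set

$$
\epsilon(y)=\lambda G^{-\top}e_A(y)+R_{r_A(y)}e_A(y),\qquad\beta(y)=Gy-\epsilon(y).
$$

If $\mathrm d_0\beta[v]=0$, its $\mathcal I$-component shows that $v$ is tangent to $A$, and then $Gv=0$. So $\beta$ parametrizes a submanifold $B'\subseteq S_C\oplus\mathcal I$.

Since $\|\epsilon\|^2=\lambda d_A^2$, we have

$$
\langle\epsilon,\mathrm d\beta[v]\rangle=\lambda\langle e_A,v\rangle-\tfrac12\,\mathrm d\|\epsilon\|^2[v]=0 .
$$

Thus $e_{B'}(Gy)=\epsilon(y)$. Take $B=B'\times(L_C\cap\mathcal I^\perp)$. The second factor contains $\Gamma L_A$, so the distance identity holds for all $y$. Construct $D$ likewise and apply Theorem 1. ∎

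## 5. Classification under a Nondegenerate Supply

We now allow arbitrary axes and require instead that the supply detect every output error direction.

**Assumption 2 (Nondegenerate supply).** The bilinear form $(\eta,\zeta)\mapsto\langle\eta,\mathrm P_{N_0D}\Gamma^\top\zeta\rangle$ on $N_0A\times N_0C$ is nondegenerate in both arguments.

This form is the mixed Hessian of $-s_1$ at the origin.

**Theorem 3 (Orthogonal intersections).** *Under Assumption 2, the targets compose with weight $c$ if and only if there are distinct $\lambda_j>0$ and submanifolds $\hat A_j\subseteq\mathbb R^{m_1}$, $\hat C_j\subseteq\mathbb R^{m_2}$ through the origin such that*

$$
\begin{aligned}
d_A^2&=\sum_jd_{\hat A_j}^2,&d_B(\Gamma y)^2&=\sum_j\lambda_j\,d_{\hat A_j}(y)^2,\\
d_C^2&=\sum_jd_{\hat C_j}^2,&d_D(\Gamma^\top z)^2&=c\sum_j\lambda_j\,d_{\hat C_j}(z)^2,
\end{aligned}\tag{7}
$$

*and $S_{\hat A_i}\perp\Gamma^+S_{\hat C_j}$ for $i\ne j$. If $\Gamma$ is invertible, $\hat A_j$ can be taken $(\Gamma,\lambda_j)$-lightlike and $\hat C_j$ can be taken $(\Gamma^\top,c\lambda_j)$-lightlike.*

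*Proof. Step 1: the residual under (7).* The identities (7) imply both inclusions. Their Hessians at $p\in A$ give

$$
\mathrm P_{N_pA}=\sum_j\mathrm P_{N_p\hat A_j},\qquad\Gamma^\top\mathrm P_{N_{\Gamma p}B}\Gamma=\sum_j\lambda_j\mathrm P_{N_p\hat A_j}.\tag{8}
$$

So the spaces $N_p\hat A_j$ are mutually orthogonal, and their sum $N_pA$ lies in $\operatorname{ran}\Gamma^\top$. Similarly, the normals of $C$ lie in $\operatorname{ran}\Gamma$. Hence

$$
s_2=\langle\Gamma^\top e_B(\Gamma y),\Gamma^+e_C(z)\rangle,\qquad -s_1=\langle e_A(y),\Gamma^+\Gamma e_D(\Gamma^\top z)\rangle .
$$

Substituting the gradients of (7) yields

$$
s_1+cs_2=c\sum_{i,j}(\lambda_i-\lambda_j)\langle e_{\hat A_i}(y),\Gamma^+e_{\hat C_j}(z)\rangle .\tag{9}
$$

This proves sufficiency.

*Step 2: separation of variables.* Suppose that the targets compose, so that $s_1+cs_2\equiv0$ by Proposition 1. The symmetric matrix $\Psi=\Gamma\mathrm P_{N_0D}\Gamma^\top$ vanishes on $T_0C$, and it is positive definite on $N_0C$ by Assumption 2. Denote its distinct eigenvalues there by $c\lambda_j$ and its eigenspaces by $Z_j$. Put $W_j=\mathrm P_{N_0D}\Gamma^\top Z_j$. Assumption 2 gives

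$$
\mathbb R^{m_1}=T_0A\oplus W_1\oplus\dots\oplus W_q .
$$

In the corresponding linear coordinates $(x,w_1,\dots,w_q)$, the manifold $A$ is a graph $w_j=f_j(x)$.

Let $\phi=\frac12d_A^2$ and $\psi(y)=\frac12d_B(\Gamma y)^2$. For $\zeta\in Z_j$ put $w=\mathrm P_{N_0D}\Gamma^\top\zeta$, so that $\Gamma w=c\lambda_j\zeta$. Differentiating $s_1+cs_2=0$ at $z=0$ along $\zeta$ gives $\langle e_A(y),w\rangle=c\langle e_B(\Gamma y),\zeta\rangle$. Equivalently,

$$
\partial_w\psi=\lambda_j\,\partial_w\phi\qquad(w\in W_j).\tag{10}
$$

Equality of mixed derivatives now gives $\partial_w\partial_{w'}\phi=0$ for $w\in W_i$, $w'\in W_j$, $i\ne j$.

It follows that $\phi=\sum_j\phi_j(x,w_j)$, where $\phi_j$ is obtained from $\phi$ by setting $w_i=f_i(x)$ for all $i\ne j$. Also $\psi=\sum_j\lambda_j\phi_j$, since both sides vanish on $A$ and have the same $w$-derivatives by (10).

*Step 3: the summands are squared distances.* The function $\phi_j\ge0$ vanishes exactly on $\hat A_j:=\{w_j=f_j(x)\}$. On $\bigcap_{i\ne j}\hat A_i$ the other summands and their gradients vanish. There, $\|\nabla\phi\|^2=2\phi$ reduces to $\|\nabla\phi_j\|^2=2\phi_j$. Both sides depend only on $(x,w_j)$, so this equation holds everywhere.

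Thus $u=\sqrt{2\phi_j}$ has unit gradient off $\hat A_j$. Integrating along a shortest segment gives $u\le d_{\hat A_j}$. Following $-\nabla u$ to the zero set gives the reverse inequality. This proves the first line of (7).

*Step 4: the reverse channel.* Exchange $(A,B,\Gamma,c)$ with $(C,D,\Gamma^\top,1/c)$. Assumption 2 persists because $cs_2=-s_1$. Steps 2 and 3 give a decomposition of $d_C^2$ and $d_D(\Gamma^\top z)^2$ with distinct coefficients. By the analogue of (8), these coefficients are the positive eigenvalues $c\lambda_j$ of $\Psi$. This proves the second line of (7).

By construction, every value of $e_{\hat A_i}$ is attained at a point where the other $e_{\hat A_k}$ vanish, and likewise for the $\hat C_j$. Each term of (9) must therefore vanish separately, which is the orthogonality condition.

If $\Gamma$ is invertible, then at such a point $e_B(\Gamma y)=\lambda_i\Gamma^{-\top}e_{\hat A_i}(y)$, and its squared norm is $\lambda_i\|e_{\hat A_i}(y)\|^2$. So $\hat A_i$ is lightlike, and the same argument applies to $\hat C_i$. ∎

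## 6. Case Study: Formations on a Graph

### 6.1 Model and Admissible Shapes

Consider $N$ agents in $\mathbb R^k$, $k\ge2$, on a connected graph with incidence matrix $\mathsf E$ and Laplacian $\mathsf L=\mathsf E\mathsf E^\top$. We use the channel and three of the targets chosen in [2] for $k=2$:

- the channel is $\Gamma=\mathsf E^\top\otimes I_k$;
- $A$ is the orbit under rigid motions of a configuration $p^\star\ne0$ with centroid zero;
- $C$ is a linear subspace of $\ker\Gamma^\top$, and $D=\{0\}$.

In [2], the edge target $B$ is a product of circles and is shown to be incompatible. We allow every edge target through $\Gamma p^\star$ and every weight.

**Proposition 4 (Spectral formations).** *There is an edge target for which these targets compose at $(p^\star,0)$ if and only if $p^\star$ is an eigenvector of $\mathsf L\otimes I_k$.*

*Proof.* Write $p^\star$ as a $k\times N$ matrix $P$. Then $A=\ker\Gamma\times SO(k)P$, and the second factor lies on a sphere. Hence $L_A=\ker\Gamma$ and $L_C=C$, so Assumption 1 holds.

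Suppose that the targets compose. In Theorem 1 every $C_j$ is a point, so (2) reads $\|\Gamma^\top z\|^2=c\sum_{j\ge1}\lambda_j\|z_j\|^2$. Thus $\Gamma^\top F_0=\{0\}$ and $\Gamma_j\Gamma_j^\top=c\lambda_jI$. Since $\Gamma$ is injective on $S_A$, we get $E_0=\{0\}$. The other $E_j$ are the eigenspaces of $\mathsf L\otimes I_k$ for its positive eigenvalues.

The tangent space $\{\Omega P:\Omega^\top=-\Omega\}$ of the rotation orbit therefore splits along these eigenspaces. Suppose that $P$ has nonzero components $P_i$ and $P_j$ in two of them, with nonzero columns $a$ and $b$, respectively. For every skew $\Omega$ there is a skew $\Omega'$ with $\Omega'P=\Omega P_i$. Then $\Omega'a=\Omega a$ and $\Omega'b=0$, so

$$
\langle\Omega a,b\rangle=-\langle a,\Omega'b\rangle=0 .
$$

As this holds for every $\Omega$, the vectors $a$ and $b$ are parallel. But then $\Omega a=\Omega'a=0$ for every $\Omega$, which is impossible for $k\ge2$.

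Conversely, if $P$ lies in one eigenspace, so does $SO(k)P$. The eigenspaces then give a splitting whose gains are the positive Laplacian eigenvalues, with $F_0=\ker\Gamma^\top\cap C^\perp$. The target $B=\Gamma A$ satisfies (2) with $c=1$. ∎

### 6.2 Discussion

Every shape passes this test on a complete graph, and a regular polygon passes it on its cycle graph. On a connected graph that is not complete, the admissible centered shapes lie in a finite union of proper subspaces. For all other shapes, no redesign of the edge target and no constant reweighting of the storages gives composition. This is consistent with the convergence result of [2], which uses the structure of a specific controller.

## 7. Conclusion

We classified locally the smooth targets whose transverse supplies cancel, assuming either aligned axes or a nondegenerate supply. With aligned axes and no idle directions, the factors that carry supply are exactly the lightlike ones. Exact compatibility corresponds to the case in which the defining quadratic forms are zero. Nonzero forms give ruled targets with the same convergence guarantee.

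When both assumptions fail, Propositions 1 and 2 still apply, but we have no geometric classification. We have also not determined which factors in Theorem 1 can be realized when idle directions are present but fewer than Proposition 3 requires. Interconnections of more than two subsystems remain open.
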